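# Should Every Warehouse Stock the Bestsellers? Network Assortment Selection Under Dominant Demand

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A retailer chooses assortments for $m$ warehouses, each with a cardinality limit, to serve multi-item orders. We assume that all regions share a *dominant* product ranking. This is the condition under which Li, Lin and Liu (2024) show that a single warehouse should stock the most popular products. **Methodology/results:** We first consider size-based concave fulfillment costs, with order splitting allowed. If capacities may be exceeded by a factor $1+\varepsilon$, some plan within a factor $1+\varepsilon$ of the optimal cost stocks only $O(\kappa\varepsilon^{-2}\log(2m/\varepsilon))$ intervals of the ranking in each warehouse. Here $\kappa$ is the ratio of the largest capacity to the smallest. Both the factor $\log m$ and the extra capacity are needed. We then consider the rate at which orders are filled without splitting, for arbitrary capacities and order sizes. For each fixed $\varepsilon$, a polynomial-time algorithm uses sampled orders and $1+\varepsilon$ times the capacities, and attains an expected fill rate of at least $(1-1/e)\mathrm{OPT}-\varepsilon$. No extra capacity is needed if the mean order size is bounded. The coefficient $1-1/e$ cannot be improved unless $\mathrm{NP}=\mathrm{RP}$. **Managerial implications:** Under a common dominant ranking, a network with slightly flexible capacities can be planned in a few bands of the bestseller list. The number of bands does not grow with the catalog or with the order size.

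**Key words:** multi-warehouse assortment selection, order fill rate, order splitting, dominant indexing rule, approximation algorithms

## 1. Introduction

Online retailers deliver from networks of local warehouses, each of which can hold only part of the catalog. An order is cheapest to serve when one nearby warehouse holds all of its products. Otherwise it is split or sent to a back-end facility.

Li et al. (2024) study this problem for one warehouse. It is NP-hard in general, but they identify a condition that makes it simple. Call demand *dominant* if replacing a product in an order by a more popular one never makes the order less likely. Under this condition and size-based costs, it is optimal to stock the $K$ most popular products. They call this the marginal choice indexing (MCI) policy, and they name networks of warehouses as their first open direction.

In a network, the MCI policy can be poor. Suppose $m$ warehouses serve single-item orders spread evenly over $mK$ products. Stocking the same top $K$ everywhere fills a fraction $1/m$ of the orders, whereas a partition fills them all. With larger orders, good assortments must overlap in complicated ways. Treating warehouses one at a time does not remove the difficulty, because the demand that one warehouse leaves unserved is no longer dominant. We ask what remains of the popularity principle in a network, and we obtain three answers.

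First, near-optimal plans have a short description in terms of popularity. Call a maximal interval of the ranking within an assortment a *run*, so that the MCI policy uses one run. For concave size-based costs, comparable capacities and a fixed percentage of extra capacity, $O(\log m)$ runs per warehouse suffice (Theorem 1). For a fixed number of warehouses, this gives a list of constantly many plans that contains a near-optimal one for every demand with that dominant ranking (Corollary 1). Neither the logarithm nor the extra capacity can be removed (Proposition 1).

Second, we give an algorithm for maximizing the fraction of orders filled whole, and more generally the savings from such orders. Under a common dominant ranking and with $1+\varepsilon$ times the capacities, it attains $(1-1/e)\mathrm{OPT}-\varepsilon$ in polynomial time for fixed $\varepsilon$ (Theorem 2). The number of warehouses, their capacities, their service regions and the order sizes are all unrestricted. Capacities are met exactly when the mean order size is bounded (Corollary 2). To our knowledge, no guarantee independent of both $m$ and the order size was known, even for the independent choice model.

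Third, the coefficient $1-1/e$ is best possible unless $\mathrm{NP}=\mathrm{RP}$, already for single-item orders (Theorem 3). Under dominant demand, multi-item orders therefore do not lower the attainable coefficient.

Section 2 discusses related work and Section 3 gives the model. Sections 4 and 5 present the structural and algorithmic results, and Section 6 concludes. All proofs are in Section EC.1.

## 2. Literature Review

### 2.1. Warehouse Assortment Selection

**One warehouse.** Besides their optimality theorem, Li et al. (2024) show that fill rate maximization with arbitrary demand contains the Densest $k$-Subgraph problem. Shen et al. (2025) bound the performance of the top-$K$ rule in terms of the share of single-item orders.

**Several warehouses.** Catalán and Fisher (2012) introduce the problem of minimizing split orders, prove it NP-hard and propose heuristics; see also Zhu et al. (2021). The closest work is Lin et al. (2025). They introduce a second-order dominance condition, under which they characterize optimal assortments in particular cases. We use only the original dominance condition and treat general networks, but our results are approximate. A heuristic based on Birkhoff–von Neumann decomposition has also been announced, with a cost ratio that depends on the largest order size (CUHK Business School, n.d.). Jasin and Sinha (2015) and Ma (2023) study how to fulfill multi-item orders once inventory has been placed.

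### 2.2. Placement Problems and Related Techniques

With single-item orders, our problem is a form of data placement (Baev et al. 2008, Etesami 2026). The ratio $1-1/e$ is known for its coverage versions (Fleischer et al. 2011, Shanmugam et al. 2013). We use the configuration linear program and independent rounding of Fleischer et al. (2011). For multi-item orders, pricing a column of that program is a densest subhypergraph problem. Our main algorithmic step is to show that a fixed, polynomial-size set of columns is enough.

Several other ideas have precedents. Lemma 1 is the exchange argument of Li et al. (2024), a form of shifting (Frankl 1987). Sliding products by one group resembles linear grouping in bin packing (Fernandez de la Vega and Lueker 1981). Geometrically growing groups appear in the estimation of monotone densities (Birgé 1987). The reduction for Theorem 3 follows Feige (1998) and Khot et al. (2008), and we include it to verify the restrictions that we need.

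## 3. Model Setting

The products are $[N]=\{1,\dots,N\}$. Warehouse $j\in[m]$ has an integer capacity $K_j\ge1$. Let $K_{\min}=\min_jK_j$ and $\kappa=\max_jK_j/K_{\min}$. A back-end warehouse, indexed $0$, holds every product.

An order is a pair $(r,T)$ drawn from a distribution $\pi$, where $r$ is one of finitely many regions and $T\subseteq[N]$ is nonempty. A *plan* is a tuple $\mathbf S=(S_1,\dots,S_m)$ of assortments. The *label* of product $i$ is $A_i=\{j:i\in S_j\}$.

A fulfillment assigns each product of $T$ to a warehouse that holds it. If $n_j$ products are assigned to warehouse $j$, the cost is $\Psi_{r,|T|}(n_0,\dots,n_m)$. We assume that each $\Psi_{r,n}$ is nonnegative and concave on the simplex $\{x\ge0:\sum_jx_j=n\}$. Examples include:

- the number of additional shipments;
- fixed plus per-item shipping charges that depend on the region and the warehouse;
- the type-I size-based and concave type-II size-based costs of Li et al. (2024).

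Let $C(r,T\mid\mathbf S)$ be the cost of the cheapest fulfillment. The retailer solves
$$
f^*=\min\{f(\mathbf S):|S_j|\le K_j\text{ for all }j\},\qquad f(\mathbf S)=\mathbb E\,C(r,T\mid\mathbf S).
$$
The cost of an order depends only on its region and on the multiset of its labels. It does not increase when a label is enlarged.

### 3.1. Dominant Demand

**Definition 1.** Demand is *dominant* if, for every region $r$, all $i<i'$ and all $Q\subseteq[N]\setminus\{i,i'\}$,
$$
\pi(r,Q\cup\{i\})\ge\pi(r,Q\cup\{i'\}).\tag{1}
$$

This is Definition 2 of Li et al. (2024), imposed in each region with a common ranking. Their Propositions 6–8 verify it for three families:

- the independent choice model;
- multi-choice random utility models with independent, stochastically ordered utilities;
- bundle multivariate logit models with ordered interactions.

It also holds for any mixture of such models with the same ranking. Some link between the regional rankings is needed. Otherwise each order could form its own region, which would recover the single-warehouse problem with arbitrary demand.

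We assume dominance throughout. We also freely append dummy products that are never ordered. This preserves (1), and the dummies can be deleted from any plan at the end.

**Definition 2.** A *run* of an assortment is a maximal interval of consecutive products contained in it.

### 3.2. Special Case: Spillover Fulfillment

Suppose that the retailer saves $v_j(r,|T|)\in[0,1]$ when warehouse $j$ ships the entire order, and saves nothing on any other fulfillment. The expected saving is
$$
V(\mathbf S)=\mathbb E\max\{v_j(r,|T|):T\subseteq S_j\},
$$
where $\max\emptyset=0$. Let $V^*$ be its maximum subject to $|S_j|\le K_j$. If $v_j$ indicates whether warehouse $j$ may serve region $r$, then $V$ is the order fill rate.

This is a special case of our model, with $f=1-V$. Indeed, let $\Psi$ equal $1-v_j$ at the $j$th vertex of the simplex for $j\in[m]$, and $1$ elsewhere. This function is concave.

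## 4. The Structure of Near-Optimal Plans

### 4.1. Exchanging and Sliding Labels

Dominance lets us move a larger label to a more popular product.

**Lemma 1.** *If $i<i'$ and $A_i\subseteq A_{i'}$, then exchanging the two labels does not increase $f$.*

In a network most pairs of labels are incomparable, so Lemma 1 says little directly. However, the label $[m]$ is comparable with every other label. Moving a group of such labels forward rearranges everything that it passes.

**Lemma 2.** *Let $B_1,\dots,B_s$ be consecutive intervals of products of equal size, and let $\varphi_t:B_t\to B_{t+1}$ be arbitrary bijections. Give the products of $B_1$ the label $[m]$. For each $t<s$ and $i\in B_t$, give $\varphi_t(i)$ the former label of $i$. Leave all other labels unchanged. Then $f$ does not increase.*

At the price of stocking one interval everywhere, we may thus shuffle the labels inside all the other intervals, whatever the order sizes.

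### 4.2. Logarithmically Many Runs Suffice

**Theorem 1.** *Suppose that demand is dominant and costs are concave as in Section 3. For every $\varepsilon\in(0,1]$, there is a plan $\mathbf S$ with $f(\mathbf S)\le(1+\varepsilon)f^*$ in which every $S_j$ has at most $(1+\varepsilon)K_j$ products and at most $48\kappa\varepsilon^{-2}\ln(3m/\varepsilon)$ runs.*

The proof shuffles an optimal plan and then gives all products in an interval the same random label. Concavity ensures that the second step does not raise the expected cost. The intervals do not depend on demand, which has the following consequence.

**Corollary 1.** *Given only the ranking, the capacities and $\varepsilon$, one can list $\exp(O(m^2\kappa\varepsilon^{-2}\log(2m/\varepsilon)))$ plans with $|S_j|\le(1+\varepsilon)K_j$ that have the following property. For every demand that is dominant for this ranking and every concave cost, some listed plan has cost at most $(1+\varepsilon)f^*$.*

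For fixed $m$, $\kappa$ and $\varepsilon$, a constant number of evaluations of $f$ therefore finds such a plan.

### 4.3. Limits of the Structure

The next examples have one region and equal capacities $K$. Orders are uniformly distributed over all sets of a given size, so demand is dominant. The cost $f$ is one minus the fill rate.

**Proposition 1.** *(i) Let $m\ge6$, $k\ge1$ and $L=\lfloor\log_6m\rfloor$. There is an instance with $V^*\ge1-\exp(-(6/5)^L)$ in which every plan with at most $2K$ products and $k$ runs per warehouse has fill rate at most $4e^{-L/(8k)}$.*

*(ii) For infinitely many $m$, there is an instance with $f^*=0$ in which every zero-cost plan with $|S_j|\le K$ has an assortment with more than $\sqrt m$ runs.*

By part (i), plans with $o(\log m)$ runs can fill a vanishing share of orders, even with doubled capacity, while the optimum fills almost all of them. By part (ii), Theorem 1 fails without extra capacity.

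## 5. The Popularity Block Policy

We now take $m$ as part of the input and consider spillover fulfillment. The equal intervals behind Theorem 1 give superpolynomially many candidate assortments, and their number also depends on $\kappa$. We avoid both problems by using longer intervals for less popular products. The following analogue of Kraft's inequality justifies this choice.

**Lemma 3.** *Let $S\subseteq[N]$. Let $g$ assign positive integers to the products of $S$ so that $\sum_{i\in S,\,i\le u}g(i)\le u$ for every $u$. Then*
$$
\mathbb E\Big[\mathbb I(T\subseteq S)\prod_{i\in T}g(i)\Big]\le1 .
$$

For example, if $|S|\le K$, then $g(i)=\max\{1,\lfloor i/K\rfloor\}$ is admissible. Each product far down the ranking thus makes an order markedly less likely to be filled by $S$.

### 5.1. Candidate Assortments

Fix $\varepsilon\in(0,1]$ and set
$$
\eta=\varepsilon/20,\qquad \ell=\lceil\log_2(m/\eta)\rceil,\qquad \gamma=\eta^3/5,\qquad \Lambda=4\ell/\gamma .
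$$
For warehouse $j$, let $R_j$ be the power of two with $4K_j\le R_j<8K_j$. The *level* $h_j(i)$ of product $i$ is the least integer $h\ge0$ with $i\le2^hR_j$. Write $\bar h=\max\{h,1\}$.

For $h=0,\dots,\ell$, cut level $h$ into consecutive *blocks* of size $b_{j,h}$, where
$$
b_{j,h}=\text{the largest power of two not exceeding }\max\{1,\gamma K_j\bar h/\ell\}.
$$
Let $\mathcal D_j$ be the family of all unions of blocks that contain at most $(1+\varepsilon)K_j$ products.

**Lemma 4.** *Every member of $\mathcal D_j$ has at most $\Lambda$ runs, and $|\mathcal D_j|\le e^{7\Lambda}$.*

Let $z_j$ be a probability distribution on $\mathcal D_j$, and let $z_j(T)$ be the probability that a set drawn from $z_j$ contains $T$. Define
$$
\Phi(z;r,T)=\max\Big\{\sum_jv_j(r,|T|)\,y_j:\ \sum_jy_j\le1,\ \ 0\le y_j\le z_j(T)\Big\}.
$$
The central step is that these few candidates lose almost nothing.

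**Proposition 2.** *If demand is dominant, there is a $z$ with $\mathbb E\,\Phi(z;r,T)\ge V^*-5\eta$.*

### 5.2. The Policy and Its Guarantee

The *popularity block policy* has three steps.

1. Draw $n=\lceil4m\Lambda/\eta^2\rceil$ independent orders.
2. Find $z$ maximizing the sample average of $\Phi$. This is a linear program with $\sum_j|\mathcal D_j|+nm$ variables.
3. Draw $S_j$ from $z_j$, independently for each warehouse.

**Theorem 2.** *Suppose that demand is dominant and fulfillment is of spillover type. For every $\varepsilon\in(0,1]$, the policy uses $O(m\varepsilon^{-5}\log(2m/\varepsilon))$ orders and runs in time $(2m/\varepsilon)^{O(\varepsilon^{-3})}\mathrm{poly}(N)$. Each $S_j$ has at most $(1+\varepsilon)K_j$ products and $O(\varepsilon^{-3}\log(2m/\varepsilon))$ runs, and*
$$
\mathbb E\,V(\mathbf S)\ge(1-1/e)V^*-\varepsilon .
$$
*If the ranking is unknown, the same holds with products ranked by their frequencies in $O(N^2\varepsilon^{-2}\log(2N/\varepsilon))$ additional orders. Runs then refer to this estimated ranking.*

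Given the ranking, the number of orders needed depends neither on $N$ nor on the capacities or order sizes. The extra capacity can be removed when orders are small on average.

**Corollary 2.** *Suppose in addition that $\mathbb E|T|\le\bar L$. For fixed $\varepsilon$ and $\bar L$, a polynomial-time randomized algorithm finds a plan with $|S_j|\le K_j$ for all $j$ and $\mathbb E\,V(\mathbf S)\ge(1-1/e)V^*-\varepsilon$.*

### 5.3. Computational Complexity

**Theorem 3.** *For every $\delta>0$, it is NP-hard to distinguish $V^*=1$ from $V^*\le1-1/e+\delta$. This holds for the fill rate with unit capacities and single-item orders that are uniform over the products in every region.*

These instances have dominant demand, and a factor $1+\varepsilon<2$ adds no capacity to them. Hence the coefficient $1-1/e$ in Theorem 2 and Corollary 2 cannot be increased unless $\mathrm{NP}=\mathrm{RP}$.

## 6. Conclusion and Future Research Directions

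Under dominant demand, a single warehouse should stock one interval of the popularity ranking. In a network with comparable, slightly relaxed capacities and concave costs, $\Theta(\log m)$ intervals per warehouse are sufficient and sometimes necessary. For spillover fulfillment, candidates of this form attain the best possible coefficient $1-1/e$, up to an additive $\varepsilon$.

Our constants are large, and we make no claim about performance on data. Two questions remain open. We do not know whether Theorem 2 holds with exact capacities when the mean order size is unbounded. For general splitting costs, Corollary 1 is efficient only for fixed $m$, and the best guarantee for large networks is unknown.

## References

Baev I, Rajaraman R, Swamy C (2008) Approximation algorithms for data placement problems. *SIAM J. Comput.* 38(4):1411–1429.

Birgé L (1987) On the risk of histograms for estimating decreasing densities. *Ann. Statist.* 15(3):1013–1022.

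Catalán A, Fisher M (2012) Assortment allocation to distribution centers to minimize split customer orders. SSRN 2166687.

CUHK Business School (n.d.) Heuristics for warehouse assortment selection using Birkhoff von Neumann decomposition. Abstract, www.bschool.cuhk.edu.hk/?p=45202.

Etesami SR (2026) An improved $(1+2e)$-approximation algorithm for metric data placement. arXiv:2611.13224.

Feige U (1998) A threshold of $\ln n$ for approximating set cover. *J. ACM* 45(4):634–652.

Feige U, Halldórsson MM, Kortsarz G, Srinivasan A (2002) Approximating the domatic number. *SIAM J. Comput.* 32(1):172–195.

Fernandez de la Vega W, Lueker GS (1981) Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1(4):349–355.

Fleischer L, Goemans MX, Mirrokni VS, Sviridenko M (2011) Tight approximation algorithms for maximum separable assignment problems. *Math. Oper. Res.* 36(3):416–431.

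Frankl P (1987) The shifting technique in extremal set theory. *Surveys in Combinatorics 1987*, 81–110.

Jasin S, Sinha A (2015) An LP-based correlated rounding scheme for multi-item ecommerce order fulfillment. *Oper. Res.* 63(6):1336–1351.

Khot S, Lipton RJ, Markakis E, Mehta A (2008) Inapproximability results for combinatorial auctions with submodular utility functions. *Algorithmica* 52(1):3–18.

Li X, Lin H, Liu F (2024) Should only popular products be stocked? Warehouse assortment selection for e-commerce companies. *Manufacturing Service Oper. Management*, doi:10.1287/msom.2022.0428.

Lin H, Li X, Liu F (2025) Multi-warehouse assortment selection: Minimizing order splitting in e-commerce logistics. *Production Oper. Management*, doi:10.1177/10591478251365581.

Ma W (2023) Order-optimal correlated rounding for fulfilling multi-item e-commerce orders. arXiv:2207.04774.

Raz R (1998) A parallel repetition theorem. *SIAM J. Comput.* 27(3):763–803.

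Shanmugam K, Golrezaei N, Dimakis AG, Molisch AF, Caire G (2013) FemtoCaching: Wireless content delivery through distributed caching helpers. *IEEE Trans. Inform. Theory* 59(12):8402–8413.

Shen ZJM, Sun S, Qi Y, Hu H, Kang N, Zhang J, Wang X, Lin X (2025) JD.com improves fulfillment efficiency with data-driven integrated assortment planning and inventory allocation. *INFORMS J. Appl. Analytics* 55(5):386–398.

Zhu S, Hu X, Huang K, Yuan Y (2021) Optimization of product category allocation in multiple warehouses to minimize splitting of online supermarket customer orders. *Eur. J. Oper. Res.* 290(2):556–571.

---

# Electronic Companion

## EC.1. Proofs of Statements

**Proof of Lemma 1.** Orders containing both products or neither keep their multiset of labels. Pair the remaining orders as $(r,Q\cup\{i\})$ and $(r,Q\cup\{i'\})$, and let $c$ and $c'$ be their costs before the exchange. Since $A_i\subseteq A_{i'}$, we have $c'\le c$. The exchange swaps the two costs, so the pair changes $f$ by
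$$
\big(\pi(r,Q\cup\{i\})-\pi(r,Q\cup\{i'\})\big)(c'-c)\le0.\qquad\square
$$

**Proof of Lemma 2.** Give every product of $B_s$ the label $[m]$, which does not increase $f$. Then, for $t=s-1,\dots,1$ in turn, exchange the label of each $i\in B_t$ with that of $\varphi_t(i)$. Just before this exchange, $\varphi_t(i)$ has label $[m]$, so Lemma 1 applies. The result is the stated plan. $\square$

**Proof of Theorem 1.** Let $\lambda=\ln(3m/\varepsilon)$, $\beta=\varepsilon^2K_{\min}/(12\lambda)$ and $b=\max\{1,\lfloor\beta\rfloor\}$, so that $b\ge\beta/2$. Cut the padded catalog into consecutive intervals $B_1,B_2,\dots$ of size $b$. A union of these intervals with at most $2K_j$ products has at most $4K_j/\beta\le48\kappa\lambda/\varepsilon^2$ runs. If $b=1$, an optimal plan therefore suffices. Assume that $b\ge2$, so $b\le\beta$.

Fix an optimal plan and derive two random plans from it. The plan $\mathbf U$ results from Lemma 2 with independent, uniformly random bijections. Thus $f(\mathbf U)\le f^*$ always. In the plan $\mathbf Y$, the interval $B_1$ has label $[m]$. Independently for each $t\ge2$, all of $B_t$ receives the original label of one uniformly random product of $B_{t-1}$.

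*Cost.* Fix an order $(r,T)$. Given $\mathbf U$, fix a cheapest fulfillment, and let $\mathbf n$ be its vector of counts. For each $B_t$ that meets $T$, independently choose a uniformly random product $i_t\in T\cap B_t$. The $\mathbf U$-labels of the products $i_t$ have the same joint distribution as the $\mathbf Y$-labels of their intervals. We couple the two plans so that these labels coincide.

Now ship all of $T\cap B_t$ from the warehouse that ships $i_t$. This fulfillment is feasible for $\mathbf Y$, and its vector of counts has conditional mean $\mathbf n$ given $\mathbf U$. By concavity,
$$
\mathbb E\,C(r,T\mid\mathbf Y)\le\mathbb E\,C(r,T\mid\mathbf U).
$$
Averaging over orders gives $\mathbb Ef(\mathbf Y)\le f^*$.

*Capacity.* We have $|Y_j|=b+X_j$, where $X_j$ is a sum of independent $\{0,b\}$-valued variables with total mean at most $K_j$. Also $b\le\varepsilon K_j/2$. The Chernoff bound gives
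$$
\mathbb P\big(X_j>(1+\varepsilon/2)K_j\big)\le\exp\big(-\varepsilon^2K_j/(12b)\big)\le e^{-\lambda}=\varepsilon/(3m).
$$
So with probability at least $1-\varepsilon/3$, we have $|Y_j|\le(1+\varepsilon)K_j$ for all $j$. Costs are nonnegative, so the expected cost conditional on this event is at most $f^*/(1-\varepsilon/3)\le(1+\varepsilon)f^*$. Some realization has the required properties. $\square$

**Proof of Corollary 1.** By Lemma 1, an empty label can be exchanged with any later label. Hence some optimal plan stocks only products among the first $\sum_jK_j$. Starting from this plan, the preceding proof uses only the first $J=\lceil\sum_jK_j/b\rceil+1$ intervals, and $J\le24m\kappa\lambda/\varepsilon^2+2$. List all plans whose assortments are unions of these intervals with $|S_j|\le(1+\varepsilon)K_j$. There are at most $2^{mJ}$ of them. $\square$

**Proof of Proposition 1.** Part (i): Let $N=40kL$ and $K=N/4$, and let $T$ be a uniformly random $L$-set. A uniformly random $K$-set contains a given order with probability at least $((K-L)/N)^L\ge5^{-L}$. Drawing $m\ge6^L$ such sets independently shows that $V^*\ge1-\exp(-(6/5)^L)$.

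Cut the catalog into $8k$ equal intervals. An assortment with at most $N/2$ products and $k$ runs meets at most $4k+2k$ of them. Any order that it fills therefore misses at least $2k$ intervals. An order misses a given interval with probability at most $(1-1/(8k))^L\le e^{-L/(8k)}$. Markov's inequality bounds the fill rate by $4e^{-L/(8k)}$.

Part (ii): Let $p$ be prime, $m=N=p^2+p+1$ and $K=p+1$, and let $T$ be a uniformly random pair. The lines of a projective plane of order $p$ form a zero-cost plan. Since $m\binom K2=\binom N2$, every zero-cost plan has $|S_j|=K$ for all $j$ and covers each pair exactly once. This includes the $N-1$ pairs $\{i,i+1\}$. The total number of runs is therefore $mK-(N-1)>m(K-1)$. Some assortment has $K>\sqrt m$ runs. $\square$

**Proof of Lemma 3.** Go through $S$ in increasing order. Give each $i$ an interval $I_i$ consisting of the first $g(i)$ products not yet given out. The hypothesis ensures that $I_i\subseteq[i]$.

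For $T\subseteq S$, form $T'$ by choosing one product from $I_i$ for each $i\in T$. The $k$th smallest product of $T'$ is at most the $k$th smallest product of $T$, for every $k$. Replacing products one at a time, smallest first, and applying (1) gives $\pi(r,T')\ge\pi(r,T)$.

Each $T$ produces $\prod_{i\in T}g(i)$ distinct sets $T'$. The intervals are disjoint, so $T'$ determines $T$. Hence
$$
\sum_r\sum_{T\subseteq S}\pi(r,T)\prod_{i\in T}g(i)\le\sum_{r,T'}\pi(r,T')=1.\qquad\square
$$

**Proof of Lemma 4.** A block at level $h$ has at least $\gamma K_j\bar h/(2\ell)$ products, and a member $S$ of $\mathcal D_j$ has at most $2K_j$. So the sum $w(S)$ of $\bar h$ over the blocks of $S$ is at most $4\ell/\gamma=\Lambda$. This bounds the number of runs.

Level $h$ has at most $2^hR_j<2^h\cdot8K_j$ products, so it has $n_h\le2^h\cdot4\Lambda$ blocks. Therefore
$$
|\mathcal D_j|\le\sum_{S\in\mathcal D_j}4^{\Lambda-w(S)}\le4^\Lambda\prod_{h=0}^{\ell}\big(1+4^{-\bar h}\big)^{n_h}\le4^\Lambda\exp\Big(4\Lambda\Big(\tfrac14+\sum_{h\ge1}2^{-h}\Big)\Big)\le e^{7\Lambda}.\qquad\square
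$$

**Preliminaries for Proposition 2.** Different warehouses have different blocks, so we first shuffle an optimal plan within a common system of intervals.

Let $q$ be the power of two with $\ell/\eta\le q<2\ell/\eta$, and note that $q\ge8$. Pad $N$ to a power of two exceeding $q$ and every $2^\ell R_j$. Each of the products $1,\dots,q$ forms its own *tier*. For each $k$ with $q\le2^k<N$, cut $(2^k,2^{k+1}]$ into $q$ equal tiers. Every level of every warehouse is then a union of tiers.

Let $Z_k$ be the first tier in $(2^k,2^{k+1}]$, and let $Z=\bigcup_kZ_k$. Summing a geometric series gives
$$
|Z\cap[u]|\le2u/q\ \text{ for all }u,\qquad |Z\cap[u]|\le u/q\ \text{ if }u\text{ is a power of two}.\tag{EC.1}
$$
Call an order *$j$-light* if $\sum_{i\in T}h_j(i)\le\ell$. Let $\widetilde V$ be defined like $V$, except that warehouse $j$ may fill only $j$-light orders.

**Lemma EC.1.** *There is a random plan $\mathbf W$ with the following properties.*

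*(a) For each $j$, the intersections of $W_j$ with the tiers are independent. Each is uniform among the subsets of its tier of some fixed size.*

*(b) $|W_j|\le(1+16\eta)K_j$ for each $j$.*

*(c) $\widetilde V(\mathbf W)\ge V^*-3\eta$ for every realization.*

*Proof.* Start from an optimal plan. For each $k$, apply Lemma 2 to the tiers of $(2^k,2^{k+1}]$, using independent uniform bijections. The resulting plan $\mathbf U$ satisfies $V(\mathbf U)\ge V^*$, $Z\subseteq U_j$ and $|U_j\setminus Z|\le K_j$. Let
$$
W_j=U_j\setminus\big(Z\setminus[2R_j]\big).
$$
Property (a) holds by construction. By (EC.1), $|W_j|\le K_j+2R_j/q\le(1+16\eta)K_j$, which is (b). For (c), fix $\mathbf U$ and discard two families of orders.

*First family.* Put $a_j(i)=\min\{h_j(i),1\}$ for $i\in Z$, and $a_j(i)=h_j(i)$ otherwise. We check the hypothesis of Lemma 3 for $U_j$ and $g=2^{a_j}$. It is immediate for $u\le R_j$. For $u>R_j$, we have $2^{h_j(u)}<2u/R_j$, so
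$$
\sum_{i\in U_j,\,i\le u}g(i)\le K_j\frac{2u}{R_j}+2|Z\cap[u]|\le\frac u2+\frac{4u}q\le u .
$$
Lemma 3 and Markov's inequality give
$$
\mathbb P\Big(T\subseteq U_j,\ \sum_{i\in T}a_j(i)>\ell\Big)\le2^{-\ell}\le\eta/m .
$$
The union of these events over $j$ has probability at most $\eta$.

*Second family.* Let $G_k$ be the event that $|T\setminus[2^{k-1}]|\le\ell$. Let $E_k$ be the event that $G_k$ holds and $T$ meets $Z_k$. Take $i\in(2^{k-1},2^k]$ and $i'\in Z_k$. Replacing $i'$ by $i$ preserves $G_k$, so (1) gives
$$
\mathbb P(i'\in T,\ G_k)\le\mathbb P(i\in T,\ G_k).
$$
Average over $i$ and sum over $i'$. Since $|Z_k|/2^{k-1}=2/q$,
$$
\mathbb P(E_k)\le\frac2q\,\mathbb E\big[\,|T\cap(2^{k-1},2^k]|\ \mathbb I(G_k)\big].
$$
For a fixed order, let $k_0$ be the first index at which $G_k$ holds. The sum over $k$ of the quantities inside the expectation is at most $|T\setminus[2^{k_0-1}]|\le\ell$, and it is zero if there is no such index. Hence $\mathbb P(\bigcup_kE_k)\le2\ell/q\le2\eta$.

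*Remaining orders.* Consider an order in neither family, with $T\subseteq U_j$. Then $\sum_{i\in T}a_j(i)\le\ell$, and so $|T\setminus[R_j]|\le\ell$. If $T$ met $Z\setminus[2R_j]$, it would meet some $Z_k$ with $2^{k-1}\ge R_j$, and $E_k$ would hold. Thus $T\subseteq W_j$. Moreover $a_j=h_j$ on $T$, so the order is $j$-light.

Savings are at most one, so $\widetilde V(\mathbf W)\ge V(\mathbf U)-3\eta$. $\square$

**Lemma EC.2.** *For each $j$, there is a distribution $z_j$ on $\mathcal D_j$ such that every $j$-light $T$ satisfies*
$$
z_j(T)\ge(1-\eta)\,\mathbb P(T\subseteq W_j)-2^{-\ell}.
$$

*Proof.* We omit the index $j$. Let $x(i)=\mathbb P(i\in W)$, which is constant on each tier. Call a level $h\le\ell$ *coarse* if $b_h\ge2$. In that case $b_h\le\gamma K\bar h/\ell$.

Define a random set $Y$ as follows. On each level $h\le\ell$ that is not coarse, let $Y$ agree with $W$. On coarse levels, include each block $B$ independently with probability $\max_{i\in B}x(i)$. Include nothing beyond level $\ell$.

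*Coverage.* Fix a light $T$, and note that it lies in levels $0,\dots,\ell$. By property (a), the probability that $W$ contains $T$ factors over levels, and the same is true for $Y$. Let $T_h$ be the part of $T$ in a coarse level $h$. Within a tier, $W$ is a sample without replacement, so
$$
\mathbb P(T_h\subseteq W)\le\prod_{i\in T_h}x(i)\le\prod_{B:\,B\cap T_h\ne\emptyset}\max_{i\in B}x(i)=\mathbb P(T_h\subseteq Y).
$$
Hence $\mathbb P(T\subseteq Y)\ge\mathbb P(T\subseteq W)$. We may assume that these probabilities are positive.

*Expected size.* Blocks and tiers are dyadic intervals. A block of size $b_h$ that lies beyond position $qb_h$ is therefore contained in a tier. On a coarse level,
$$
qb_h\le2\gamma K\bar h/\eta\le\eta K\bar h .
$$
For $h\ge1$, this is less than $2^{h-1}R$, where level $h$ begins. So $x$ is constant on every block, except possibly on blocks within the first $\eta K$ products. With property (b), this gives $\mathbb E|Y|\le(1+17\eta)K\le2K$.

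*Deviations.* Write $|Y|=c+X_0+X_+$. Here $c$ is the deterministic contribution of the levels that are not coarse. The term $X_0$ comes from level $0$ if it is coarse, and $X_+$ comes from the other coarse levels.

If level $0$ is coarse, $X_0$ is a sum of independent $\{0,b_0\}$-valued variables with variance at most $2Kb_0$. Bernstein's inequality gives
$$
\mathbb P(X_0>\mathbb EX_0+\eta K)\le\exp\Big(-\frac{\eta^2K}{5b_0}\Big)\le e^{-\ell/\eta}\le2^{-\ell}.
$$

Next, condition on $T\subseteq Y$. Among the blocks counted by $X_+$, those that meet $T$ are now present. Because $T$ is light, their total size is at most $\sum_{i\in T}\gamma Kh(i)/\ell\le\gamma K$. The other blocks keep their independent distributions. Each has size at most $\gamma K$, so their total has variance at most $2\gamma K^2$. Chebyshev's inequality gives
$$
\mathbb P\big(X_+>\mathbb EX_++\gamma K+\eta K\ \big|\ T\subseteq Y\big)\le2\gamma/\eta^2\le\eta .
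$$

If neither deviation occurs, then $|Y|\le(1+19\eta+\gamma)K\le(1+\varepsilon)K$. Replace $Y$ by the empty set whenever it is larger than $(1+\varepsilon)K$, and let $z$ be the resulting distribution. Then $z(T)\ge(1-\eta)\mathbb P(T\subseteq Y)-2^{-\ell}$. $\square$

**Proof of Proposition 2.** Take $z$ from Lemma EC.2 and fix an order $(r,T)$. Among the warehouses $j$ for which $T$ is $j$-light and $T\subseteq W_j$, select one with the largest saving, if there is any. Let $p_j$ be the probability over $\mathbf W$ that $j$ is selected.

Then $\sum_jp_j\le1$ and $p_j\le\mathbb P(T\subseteq W_j)$, and $p_j=0$ unless $T$ is $j$-light. By Lemma EC.2, the values $y_j=\max\{0,(1-\eta)p_j-2^{-\ell}\}$ are feasible in the definition of $\Phi$. Averaging over orders and using Lemma EC.1(c),
$$
\mathbb E\,\Phi(z;r,T)\ge(1-\eta)\,\mathbb E\widetilde V(\mathbf W)-m2^{-\ell}\ge V^*-5\eta.\qquad\square
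$$

**Proof of Theorem 2.** The bounds on sizes, runs and samples follow from the definitions and Lemma 4. The family $\mathcal D_j$ is closed under removing blocks, and there are at most $2^{\ell+3}\Lambda$ blocks. It can therefore be enumerated, and the linear program solved, in the stated time.

*Rounding.* Fix the solution $z$ and a sampled order, and let $y$ attain $\Phi$ for this order. For $\theta\in(0,1]$, let $J_\theta=\{j:v_j(r,|T|)\ge\theta\}$. Some warehouse in $J_\theta$ contains $T$ with probability
$$
1-\prod_{j\in J_\theta}(1-z_j(T))\ge1-\exp\Big(-\sum_{j\in J_\theta}y_j\Big)\ge(1-1/e)\sum_{j\in J_\theta}y_j ,
$$
where the last step uses $\sum_jy_j\le1$. Integrating over $\theta$ shows that the expected saving on this order is at least $(1-1/e)\Phi(z;r,T)$.

The expected optimal value of the sampled program is at least $V^*-5\eta$, by Proposition 2. The sample average saving $\widehat V$ therefore satisfies $\mathbb E\widehat V(\mathbf S)\ge(1-1/e)(V^*-5\eta)$.

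*Sampling error.* There are at most $e^{7m\Lambda}$ plans in $\prod_j\mathcal D_j$. By the maximal form of Hoeffding's inequality, the maximum of $\widehat V-V$ over these plans has expectation at most $\sqrt{7m\Lambda/(2n)}\le\eta$. Hence $\mathbb EV(\mathbf S)\ge(1-1/e)V^*-6\eta$.

*Unknown ranking.* Let $\omega_i=\mathbb P(i\in T)$. For $i<i'$, condition (1) shows that the total variation distance between $\pi$ and its image under the transposition $(i\ i')$ is
$$
\sum_{r,Q}\big(\pi(r,Q\cup\{i\})-\pi(r,Q\cup\{i'\})\big)=\omega_i-\omega_{i'}.\tag{EC.2}
$$
In particular, $\omega_1\ge\dots\ge\omega_N$.

With probability at least $1-\eta$, the additional orders estimate every $\omega_i$ within $\eta/(2N)$. Let $\tau(k)$ be the product ranked $k$th by these estimates. On that event, $|\omega_{\tau(k)}-\omega_k|\le\eta/N$ for all $k$.

Its cycle decomposition writes $\tau$ as a product of at most $N$ transpositions of the form $(k\ \tau(k))$. By (EC.2) and the triangle inequality, the image $\pi^\tau$ of $\pi$ under $\tau$ is within total variation distance $\eta$ of $\pi$. Moreover, $\pi^\tau$ is dominant for the estimated ranking.

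Apply Proposition 2 to $\pi^\tau$. Passing back to $\pi$ changes both $V^*$ and $\mathbb E\Phi$ by at most $\eta$. The rounding and sampling arguments do not use dominance. Including the probability that the estimates fail, the total loss is at most $9\eta\le\varepsilon$. $\square$

**Proof of Corollary 2.** Apply Theorem 2 with $\varepsilon'=\varepsilon/(1+\bar L)$. In each overfull warehouse, keep a uniformly random set of $K_j$ of its products. Each stocked product is deleted with probability at most $\varepsilon'$. The best warehouse for an order $T$ thus ceases to contain it with probability at most $\varepsilon'|T|$. The total loss is at most $\varepsilon'(1+\bar L)=\varepsilon$. $\square$

**Proof of Theorem 3.** We use two published results.

First, for some $\rho>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $\rho$ of the edges monochromatic (Feige et al. 2002).

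Second, consider the following two-player game on such a graph. One player receives a uniformly random $u$-tuple $x$ of edges. The other receives a tuple $y$ consisting of one random endpoint of each edge. The first player gives an answer $a$ that assigns two distinct colors to the ends of each edge, so there are $6^u$ possible answers. The second player colors $y$. They win if this coloring equals the restriction $a|_y$. For graphs of the second kind, they win with probability at most $\alpha^u$, where $\alpha<1$ depends only on $\rho$ (Raz 1998).

*Construction.* Fix constants $k$ and $u$. Create a unit-capacity warehouse for every pair $(x,a)$. The products are the $6^u$ tuples $g$ of permutations of the three colors.

A random region consists of:

- a uniform vertex tuple $y$;
- independent uniform edge tuples $x^1,\dots,x^k$ incident to $y$;
- a uniform function $H:[3]^u\to[k]$.

The region may be served by the warehouses $(x^i,a)$ with $H(a|_y)=i$. Its order is one uniformly random product. The instance has polynomial size.

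*Completeness.* Let $\chi$ be a proper coloring. Stock product $g$ at the warehouses $(x,g\chi(x))$, where $g$ permutes the colors in each coordinate. For each $x$, the map $g\mapsto g\chi(x)$ is a bijection onto the answers, so every warehouse holds one product. Every region finds $g$ at $(x^i,g\chi(x^i))$ with $i=H(g\chi(y))$. Thus $V^*=1$.

*Soundness.* Fix a plan. Let $L_g(x)$ be the set of answers $a$ such that $(x,a)$ stocks $g$. For a random order, put
$$
s=\sum_{i=1}^k|L_g(x^i)|,\qquad P_i=\{a|_y:a\in L_g(x^i)\}.
$$
Unit capacities give $\sum_g|L_g(x)|\le6^u$ for every $x$. Hence $\mathbb Es\le k$, and $\mathbb P(s>k/\theta)\le\theta$ for any $\theta>0$.

For fixed $g$, consider the following strategy. The first player answers with a random member of $L_g(x)$. The second picks a random tuple $x'$ incident to $y$ and answers with the restriction of a random member of $L_g(x')$. Either player answers arbitrarily if the list is empty. For $i\ne i'$, this strategy wins with probability at least
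$$
(\theta/k)^2\,\mathbb P\big(s\le k/\theta,\ P_i\cap P_{i'}\ne\emptyset\ \big|\ g\big).
$$
So the probability that $s\le k/\theta$ and two of the sets $P_i$ intersect is at most $k^4\theta^{-2}\alpha^u$. This is at most $\theta$ for large $u$.

When the sets $P_i$ are pairwise disjoint, the order is unfilled with probability at least $(1-1/k)^s$ over the choice of $H$. Jensen's inequality now gives
$$
1-V\ge\mathbb E(1-1/k)^s-2\theta\ge(1-1/k)^k-2\theta .
$$
Choosing $k$ large, $\theta$ small and then $u$ large yields $V^*\le1-1/e+\delta$. $\square$
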